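# Constant Local Lyapunov Exponents Force Linearity in Smooth Scalar Autoregressions with Fully Supported Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variation of local Lyapunov exponents over the state space has been proposed as a test of nonlinearity in time series. We ask whether a nonlinear model can escape this test.

For a scalar autoregression with a continuously differentiable mean function and additive noise of full support, it cannot. Whatever the order, if all the exponents are constant at one horizon, the model is linear. The largest exponent alone suffices for order two at every horizon greater than one, and for every order under a growth condition. For an infinitely differentiable nonlinear model having a periodic path with finite nonzero exponents, the spread of the exponents is bounded below uniformly in the horizon. The first result fails for threshold models, for bounded noise and for vector series.

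KEY WORDS: Local Lyapunov exponents; Testing nonlinearity; Companion matrices; Eikonal equation; Rigidity.

## 1 Introduction

Local Lyapunov exponents (LLEs) measure the growth of a small initial error over finitely many steps. Their statistical study includes Wolff (1992), Yao and Tong (1994), and Bailey, Ellner and Nychka (1997). Lu (n.d.) defines them for a noisy autoregression through the singular values of a product of companion matrices, and derives the asymptotic distribution of their estimators. Building on the view of nonlinearity as state dependence of derivatives (Priestley, 1988), Lu proposes the variability of LLEs as a general test of nonlinearity.

A linear model has constant LLEs, so variability is evidence of nonlinearity. For the test to be general, the converse must also hold. *Can a nonlinear autoregression have constant local Lyapunov exponents?* We have not found this question in the literature. Singular values discard much of the information in a matrix, and Section 3 gives simple threshold and vector models whose LLEs are constant at every horizon.

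We prove the converse for scalar models with a $C^1$ mean function and additive noise of full support, for every order and every single horizon (Theorem 1). Applications often use only the largest exponent, and those of Lu have order two. For that order we determine exactly when the largest exponent is constant (Corollary 1 and Theorem 3). We also treat long horizons: a $C^\infty$ model whose periodic paths all have the same finite nonzero exponents is linear (Theorem 4).

At horizon one, Theorem 1 contains the known fact that a differentiable solution of the eikonal equation $|\nabla m|=\text{const}$ on all of $\mathbb R^p$ is affine; see Caffarelli and Crandall (2010). Planar maps with constant singular values are studied by Gevirtz (2000). At longer horizons the condition couples the gradient at several overlapping states, so it is no longer a pointwise differential equation for $m$. We treat it by maximizing a penalized second difference, a device from semiconcavity estimates (Ishii and Lions, 1990).

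Theorem 4 is related to Lyapunov rigidity for hyperbolic maps (de la Llave, 1992) and for random maps of tori (Brown and Shi, 2026). There the conclusion is a smooth conjugacy, whereas here it is linearity in the observed coordinates. The idea of building an invariant conformal structure from periodic data comes from that field (Kalinin and Sadovskaya, 2010).

Subsections 1.1 and 1.2 give the definitions and isolate the role of the oldest observation. Section 2 contains the main results. Section 3 gives a test and examples, and Section 4 states what remains open.

### 1.1 The exponents as functions of the path

Consider the model

$$x_t=m(X_{t-1})+\varepsilon_t,\qquad X_t=(x_t,\ldots,x_{t-p+1})^T, \tag{1.1}$$

where the $\varepsilon_t$ are i.i.d., independent of the past, and have support $\mathbb R$. Throughout, $m=m(u_1,\ldots,u_p)$ is $C^1$ on $\mathbb R^p$. It need not depend on all its arguments, so $p$ may exceed the true order. The model is *linear* if $m$ is affine.

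Let $e_1,\ldots,e_p$ be the standard basis, and let $N$ be the shift given by $Ne_j=e_{j+1}$ and $Ne_p=0$. The state maps

$$F_\varepsilon(u)=(m(u)+\varepsilon,u_1,\ldots,u_{p-1})^T$$

have the common Jacobian $J(u)=e_1\nabla m(u)^T+N$. Put

$$J^L=J(X_{L-1})\cdots J(X_0),\qquad J^0=I.$$

If $s_1\ge\cdots\ge s_p$ are the singular values of $J^L$, the $L$-step LLEs are $\lambda_i(L)=L^{-1}\log s_i\in[-\infty,\infty)$.

These are functions of the *path* $(x_{1-p},\ldots,x_{L-1})\in\mathbb R^{p+L-1}$, and *constant* will mean constant over all paths. For a stationary solution of (1.1) the path has full support, so by continuity this is the same as almost sure constancy.

We write $\|\cdot\|$ for the operator norm, and for $1<q<\infty$ we put

$$S_q=\sum_{i=1}^p\exp\{qL\lambda_i(L)\}. \tag{1.2}$$

Thus $S_2$ is the linearized mean squared error after $L$ steps caused by an initial error with identity covariance.

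### 1.2 Effect of the oldest observation

Call $(x_1,\ldots,x_{L-1})$ a *continuation* of $X_0$. Put $B=J(X_{L-1})\cdots J(X_1)$, with $B=I$ if $L=1$, and $z=Be_1$. Then

$$J^L=z\,\nabla m(X_0)^T+BN. \tag{1.3}$$

If $m$ is not affine, let $d$ be the largest $j$ such that $\nabla m$ depends on $u_j$. In the states $X_t$ with $t\ge1$, the observation $x_{1-d}$ is either absent or in a position beyond $d$. Hence *$B$ and $z$ do not depend on $x_{1-d}$*.

To use this we must keep $z$ away from zero, although the Jacobians may be singular. Perturbations obey

$$\delta_t=\sum_{j=1}^p\partial_jm(X_{t-1})\,\delta_{t-j}. \tag{1.4}$$

The next lemma uses the fact that $\delta_t$ is determined before $x_t$ is chosen.

**Lemma 1** *Let $m$ be nonconstant. There is $\gamma>0$, depending only on $m$ and $L$ and equal to $1$ if $L\le p$, with the following property. Let $1\le t_0\le L$, let $x_t$ for $t<t_0$ and $\delta_t$ for $t\le t_0$ be given, and let (1.4) hold for $t>t_0$. Then $x_{t_0},\ldots,x_{L-1}$ can be chosen so that*

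$$|(\delta_L,\ldots,\delta_{L-p+1})|\ge\gamma|\delta_{t_0}|.$$

*In particular, every $X_0$ has a continuation with $|z|\ge\gamma$.*

PROOF. Let $k$ be the largest lag on which $m$ depends. Choose $u^*$ with $\partial_km(u^*)\ne0$, and put

$$c=\frac{|\partial_km(u^*)|}{1+\sum_j|\partial_jm(u^*)|}<1.$$

Suppose that $t_0\le t\le L-p$ and that the observations before time $t$ have been chosen. Provisionally set $(x_{t+k-1},\ldots,x_t)=(u_1^*,\ldots,u_k^*)$. By (1.4),

$$\partial_km(u^*)\delta_t=\delta_{t+k}-\sum_{j<k}\partial_jm(u^*)\delta_{t+k-j}.$$

Hence $|\delta_{t'}|\ge c|\delta_t|$ for some $t'\in(t,t+k]$. Keep the observations before $t'$ and release the others. This does not change $\delta_{t'}$.

Starting at $t_0$ and repeating at most $\max(L-p,0)$ times, we reach a time in $[L-p+1,L]$. Take $\gamma=c^{\max(L-p,0)}$. The vector $z$ corresponds to $t_0=1$, $\delta_1=1$ and $\delta_t=0$ for $t\le0$. □

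## 2 Rigidity of local Lyapunov exponents

### 2.1 Three almost collinear Jacobians

For nonaffine $m$, define

$$\phi(u,\tau)=m(u+\tau e_d)+m(u-\tau e_d)-2m(u),\qquad Z=\sup_{u,\ \tau>0}\frac{|\phi(u,\tau)|}{\tau}.$$

The number $Z$ measures nonlinearity in lag $d$ and does not depend on the unit of measurement.

**Lemma 2** *Suppose that $m$ is not affine and that $J^L$ is bounded over paths. Then $0<Z<\infty$, and there are states $u^n$ and numbers $\tau_n>0$ such that*

$$\nabla m(u^n\pm\tau_ne_d)=\nabla m(u^n)+\eta_n\pm\xi_n,\qquad \eta_n\to0,\qquad\liminf|\xi_n|\ge Z/2.$$

PROOF. By (1.3) and Lemma 1, for all $u$ and $h$,

$$|\nabla m(u+he_d)-\nabla m(u)|\le 2\gamma^{-1}\sup\|J^L\|. \tag{2.1}$$

Integration gives $Z<\infty$.

If $Z=0$, then $m$ is affine in $u_d$, so

$$\nabla m(u+he_d)-\nabla m(u)=h\{\nabla m(u+e_d)-\nabla m(u)\}.$$

By (2.1) the right side must vanish, contrary to the definition of $d$. Thus $Z>0$.

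Fix $0<\theta<1/2$. Changing the sign of $m$ if necessary, choose $u^0$ and $\tau_0>0$ with $\phi(u^0,\tau_0)\ge(1-\theta)Z\tau_0$. Since $\phi\le Z|\tau|$, the function

$$\phi(u,\tau)-\frac{Z\tau^2}{2\tau_0}-\theta\left(\sqrt{1+|u-u^0|^2}-1\right)$$

attains its maximum on $\mathbb R^p\times\mathbb R$. By evenness there is a maximizer $(u,\tau)$ with $\tau\ge0$. Comparison with $(u^0,\tau_0)$ gives

$$Z\tau-\frac{Z\tau^2}{2\tau_0}\ge\left(\tfrac12-\theta\right)Z\tau_0,$$

that is, $(\tau/\tau_0-1)^2\le2\theta$. The first-order conditions give $|\nabla_u\phi|\le\theta$ and

$$\partial_dm(u+\tau e_d)-\partial_dm(u-\tau e_d)=Z\tau/\tau_0.$$

Now let $\theta\to0$. □

Give the three states in Lemma 2 a common continuation with $|z_n|\ge\gamma$. By (1.3), their Jacobian products are

$$A_n\quad\text{and}\quad A_n^\pm=A_n+z_n(\eta_n\pm\xi_n)^T. \tag{2.2}$$

The matrices $A_n^+-A_n^-=2z_n\xi_n^T$ are bounded. Hence $z_n$ is bounded and $z_n\eta_n^T\to0$.

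### 2.2 The spectrum at one horizon

**Theorem 1** *Let $m\in C^1(\mathbb R^p)$, and fix any $L\ge1$ and $1<q<\infty$. The following are equivalent:*

*(i) $m$ is affine;*

*(ii) $\lambda_1(L),\ldots,\lambda_p(L)$ are constant;*

*(iii) $S_q$ is constant.*

*Moreover, if $m$ is not affine and $J^L$ is bounded, then*

$$\sup|S_2(\mathbf x)-S_2(\mathbf x')|\ge\gamma^2Z^2/4, \tag{2.3}$$

*where the supremum is over pairs of paths differing only in $x_{1-d}$.*

PROOF. Clearly (i) implies (ii), and (ii) implies (iii).

Suppose that (iii) holds and $m$ is not affine. Then $J^L$ is bounded, so (2.2) is available. Along a subsequence, $A_n\to A$ and $z_n\xi_n^T\to C$, where $\|C\|\ge\gamma Z/2>0$. The distinct matrices $A-C$, $A$ and $A+C$ then have the same value of $S_q$. This is impossible, because the Schatten norm $S_q^{1/q}$ is strictly convex (McCarthy, 1967).

For (2.3), the parallelogram law gives

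$$S_2(A_n^+)+S_2(A_n^-)-2S_2(A_n)=2|z_n|^2|\xi_n|^2+o(1).$$

The left side is at most twice the supremum in (2.3). □

The bound (2.3) is attained for every $L\le p$. Indeed, for $m(u)=\sqrt{1+u_p^2}$ we have $d=p$, $Z=2$, $\gamma=1$ and

$$S_2=p-L+\sum_{t=1}^L\frac{x_{t-p}^2}{1+x_{t-p}^2}.$$

### 2.3 The largest exponent

The operator norm is not strictly convex for $p\ge2$, and the largest exponent can miss nonlinearity. If

$$m(u)=g(u_p),\qquad |g'|\le1, \tag{2.4}$$

then $\lambda_1(L)=0$ on all paths for every $L<p$. The next result excludes such behavior whenever the error at horizon $L$ exceeds the worst error one step earlier.

**Theorem 2** *Let $m\in C^1(\mathbb R^p)$. If $\|J^L\|$ has a constant value $s$, and $s>s'=\sup\|J^{L-1}\|$, then $m$ is affine.*

PROOF. Suppose not, and use (2.2). By (1.3), $|\nabla m(u^n)|\le(s+s')/\gamma$. Choose unit vectors with $A_n^T\alpha_n=sv_n$, and put $\kappa_n=\alpha_n^Tz_n$. Since $\|A_n^\pm\|=s$,

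$$|sv_n+\kappa_n(\eta_n\pm\xi_n)|^2\le s^2.$$

Averaging over the two signs gives $|\kappa_n||\xi_n|^2\le2s|\eta_n|$, so $\kappa_n\to0$. But (1.3) gives

$$s=|A_n^T\alpha_n|\le|\kappa_n||\nabla m(u^n)|+s',$$

which is a contradiction for large $n$. □

**Corollary 1** *Let $p\ge2$ and $m\in C^1(\mathbb R^p)$. Then $\lambda_1(1)$ is constant if and only if $m$ is affine or has the form (2.4). If $\lambda_1(1)$ and $\lambda_1(L)$ are both constant for some $L\ge p$, then $m$ is affine.*

PROOF. For $j<p$, column $j$ of $J$ has squared length $1+(\partial_jm)^2$. Hence $\|J\|\ge1$, with equality everywhere exactly in case (2.4). Theorem 2 covers constant values greater than $1$.

If $m=g(u_p)$ and $L\ge p$, then on the constant path with value $x$,

$$\|J^L\|=\max\{|g'(x)|^{\lfloor L/p\rfloor},\ |g'(x)|^{\lceil L/p\rceil}\}. \tag{2.5}$$

This is constant only if $|g'|$, and hence $g'$, is constant. □

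For $p=2$ the growth condition can be removed. Write $\nabla m=(a,b)^T$. We need the following consequence of the method of characteristics.

**Lemma 3** *Let $I$ be an open interval. Suppose that on $I\times\mathbb R$ the gradient lies on a fixed ellipse $(a-c)^2/R_1^2+b^2/R_2^2=1$, and that $a(x,\cdot)$ is constant at each finite endpoint $x$ of $I$. Then $a$ is constant on $I\times\mathbb R$.*

PROOF. After subtracting $cu_1$ and rescaling the coordinates, we may assume $|\nabla m|=1$ on the strip. If $I=\mathbb R$, apply Theorem 1 with $L=1$ and $q=2$.

Otherwise, follow an integral curve of $\nabla m$, which exists by Peano's theorem. It has unit speed and $m$ increases along it at unit rate. Since $m$ is 1-Lipschitz on the strip, the curve is straight, and so $\nabla m$ is constant along it. If $a\ne0$, the curve reaches a boundary line in at least one direction. Thus $a$ takes at most three values, and by continuity it is constant. □

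**Theorem 3** *Let $m\in C^1(\mathbb R^2)$ and $L\ge2$. Then $\lambda_1(L)$ is constant if and only if $m$ is affine.*

PROOF. Suppose that $\|J^L\|\equiv s$ and that $m$ is not affine. Theorem 1 gives $s>0$. With $w=Be_2$, the columns of $J^L$ are $az+w$ and $bz$, where $(a,b)$ is evaluated at $(x_0,x_{-1})$. The matrix $B$ does not involve $x_{-1}$.

When $z\ne0$, put $c=-z^Tw/|z|^2$ and $r=|w+cz|$. Up to an orthogonal factor on the left,

$$J^L=\begin{pmatrix}|z|(a-c)&|z|b\\ r&0\end{pmatrix}.$$

Therefore either

$$r<s\quad\text{and}\quad\frac{(a-c)^2}{s^2-r^2}+\frac{b^2}{s^2}=\frac1{|z|^2}, \tag{2.6}$$

or

$$r=s\quad\text{and}\quad a=c. \tag{2.7}$$

*Step 1: $m$ is additive.* Let $V$ be the open set of $x$ for which $a(x,\cdot)$ is not constant. Suppose that $V$ is nonempty, and let $x_0\in V$.

Every continuation with $z\ne0$ then falls under (2.6), and $\nabla m(x_0,\cdot)$ traces an arc of that ellipse. The arc determines $c$, $r$ and $|z|$. Such continuations exist by Lemma 1, so continuity of $|z|$ shows that $z$ never vanishes. Consequently

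$$B^TB\text{ depends only on }x_0,\qquad x_0\in V. \tag{2.8}$$

We obtain a contradiction in each of three cases. We use the fact that if $\nabla m$ does not depend on $u_1$, then $m(u+he_1)-m(u)$ has zero gradient for every $h$, so that $a$ is constant and $V$ is empty.

(a) *$L\ge3$, and $B^TB$ is invertible for some $x_0\in V$.* Only the first row of $B$ involves $x_{L-1}$. By (2.8) this row is determined up to sign, so by continuity it does not vary with $x_{L-1}$. It equals $\nabla m(x_{L-1},x_{L-2})^T$ times an invertible matrix not involving $x_{L-1}$. Since $x_{L-2}$ is arbitrary, $\nabla m$ does not depend on $u_1$, a contradiction.

(b) *$L\ge3$, and $B^TB$ is singular for all $x_0\in V$.* Then $r=0$, so the perturbation $(\delta_1,\delta_0)=(c,1)$ is annihilated by every continuation. Lemma 1 with $t_0=1$ gives $c=0$. With $t_0=2$ it gives $\delta_2=b(x_1,x_0)=0$ for all $x_1$.

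It follows that $m(x_1,x_0)$, and hence $B$, does not vary as $x_0$ ranges over a component $I$ of $V$. The ellipse (2.6) is therefore fixed on $I\times\mathbb R$. Lemma 3 now contradicts $I\subset V$.

(c) *$L=2$.* Write $\nabla m(x_1,x_0)=(a',b')^T$. Then

$$|z|^2=1+a'^2,\qquad r^2=\frac{b'^2}{1+a'^2},\qquad c^2=\frac{r^2a'^2}{1+a'^2}.$$

Let $W\supset V$ be the set of $x$ for which $\nabla m(x,\cdot)$ is not constant. For $x_0\in V$, (2.8) determines $a'^2$ and $b'^2$. For $x_0\in W\setminus V$, the gradient $\nabla m(x_0,\cdot)$ traces a vertical segment. Then (2.7) holds, and it again determines $a'^2$ and $b'^2$. Thus $\nabla m(\cdot,x_0)$ is constant for every $x_0\in W$.

If $W=\mathbb R$, this is already a contradiction. Otherwise, comparing values at points $(x,y)$ with $x\notin W$ and $y\in W$, we find one vector $k$ such that $\nabla m(x,y)=k$ whenever $x\notin W$ or $y\in W$. So $B$ is the same matrix for all $x_0\in W$, and it falls under (2.6) because $V$ is nonempty. The resulting ellipse contains $\nabla m(x,y)$ for all $x\in W$ and all $y$, and in particular it contains $k$. Hence it contains every value of $\nabla m$, and Lemma 3 gives a contradiction.

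Thus $V$ is empty, and $m(u)=g(u_1)+h(u_2)$.

*Step 2: the additive case.* If $h$ is affine, then $g$ is not, and $B$ does not depend on $x_0$. Choose a continuation with $z\ne0$. As $x_0$ varies, $(a,b)$ traces a horizontal segment, which neither (2.6) nor (2.7) allows.

So $h$ is not affine, and varying $x_{-1}$ shows that (2.7) holds whenever $z\ne0$. Choose an interval $K$ on which $h'$ is nonconstant and nowhere zero, and restrict $x_0,\ldots,x_{L-2}$ to $K$. Then every factor of $B$ is invertible.

Let $\delta_t$ and $z_t$ solve (1.4) with $(\delta_1,\delta_0)=(a,1)$ and $(z_1,z_0)=(1,0)$. Condition (2.7) says that

$$\delta_L^2+\delta_{L-1}^2=s^2,\qquad\delta_Lz_L+\delta_{L-1}z_{L-1}=0. \tag{2.9}$$

Here $\delta_L=g'(x_{L-1})\delta_{L-1}+h'(x_{L-2})\delta_{L-2}$, and likewise for $z_L$.

Suppose that $g'$ is not constant, and vary $x_{L-1}$. The first identity in (2.9) forces $\delta_{L-1}=0$ and $\delta_L=\pm s$. The second forces $z_L\equiv0$, and hence $z_{L-1}=0$. This contradicts the invertibility of $B$. So $g'$ is a constant $\alpha$.

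Now $x_{L-2}$ enters only the last step. Varying it in $K$, we obtain $\delta_{L-2}=0$ and then $\delta_Lz_{L-2}=0$ from (2.9). The vectors $(\delta_{L-1},\delta_{L-2})$ and $(z_{L-1},z_{L-2})$ are linearly independent, so $\delta_{L-1}\ne0$ and $z_{L-2}\ne0$. Hence $0=\delta_L=\alpha\delta_{L-1}$, which gives $\alpha=0$. Then $m$ depends only on $u_2$, and (2.5) shows that it is affine, a contradiction. □

### 2.4 Long horizons

Theorem 1 leaves open whether the variation of the exponents can fade as $L\to\infty$. For a path of period $n$, define its exponents as $n^{-1}\log|\zeta|$, where $\zeta$ ranges over the eigenvalues of $J^n$. Arranged in decreasing order, these are the limits of $\lambda_i(L)$ along the path. This follows from the theorem of Yamamoto (1967) that $s_i(A^k)^{1/k}$ tends to the $i$th largest eigenvalue modulus of $A$.

We use three further published results.

(A) (Protasov and Voynov, 2017.) Suppose that a semigroup of invertible real matrices has no nontrivial invariant subspace and that all its elements have spectral radius one. Then it preserves an inner product.

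(B) (Chow–Rashevskii; see Montgomery, 2002.) Suppose that a smooth distribution with a metric generates the tangent bundle under Lie brackets. Then the points reachable from a given point by tangent curves of length at most one form a neighborhood of that point.

(C) (Hörmander, 1967.) If smooth vector fields $Y_1,\ldots,Y_k$ generate the tangent bundle under brackets, and $Y_0$ is smooth, then $\sum_{i\ge1}Y_i^2+Y_0$ is hypoelliptic. Hence, by the open mapping theorem, a uniformly bounded family of functions in its kernel has locally uniformly bounded derivatives of each order.

**Theorem 4** *Let $m\in C^\infty(\mathbb R^p)$. If all periodic paths have the same exponents $\mu_1,\ldots,\mu_p$, and these are finite and nonzero, then $m$ is affine.*

PROOF. We show that either $m$ is affine or a linear filter can be factored out, and then use induction on $p$.

Every state lies on a periodic path, so $\partial_pm$ never vanishes. Each $F_\varepsilon$ is therefore an injective local diffeomorphism. Note also that any state can be reached from any other in $p$ steps.

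*Step 1: an invariant metric on a subbundle.* A *loop* is a path from the state $0$ to itself, of length $n\ge p$. The loops of length $n$ form the connected set $\mathbb R^{n-p}$. Let $E_0$ be a minimal nonzero subspace invariant under the Jacobian products of all loops.

For a loop of length $n$, the spectral radius on $E_0$ is continuous in the loop and belongs to $\{e^{n\mu_i}\}$. It therefore depends only on $n$. Repeating loops shows that it equals $\rho^n$, where $\rho$ is one of the $e^{\mu_i}$. In particular $\rho\ne1$. By (A), $E_0$ has an inner product for which every loop of length $n$ multiplies lengths by $\rho^n$.

Let $T$ be the Jacobian product of a path of length $n$ from $0$ to $u$. Define $E(u)=TE_0$ and $|Tv|_u=\rho^n|v|_0$. Closing two such paths with a common return path shows that the definition does not depend on the path. Using the path of length $p$ shows that $E$ and its metric are smooth.

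Every $F_\varepsilon$ preserves $E$ and multiplies lengths in $E$ by $\rho$. Translations along $e_1$ preserve both $E$ and its metric, because $u$ and $u+he_1$ have a common predecessor.

Let $D$ be the distribution generated by $E$ under brackets. It is preserved by all $F_\varepsilon$, so it has constant rank and is tangent to a foliation. Apply the preceding construction to the absolute determinant on $D(0)$ in place of the spectral radius. This gives a smooth positive density on the leaves, preserved by translations along $e_1$ and multiplied by a constant under $F_\varepsilon$.

Let $\nabla_E$ be the gradient along $E$, and put $\Delta=\operatorname{div}\nabla_E$, with the divergence taken on leaves with respect to this density. On each leaf, $\Delta$ is symmetric and locally of the form in (C).

*Step 2: invariants of the coordinate functions are constant.* Let $Q(f)$ denote $|\nabla_Ef|^2$ or $\Delta f$. It is unchanged by adding a constant to $f$, it commutes with translations along $e_1$, and

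$$Q(f\circ F_\varepsilon)=\rho^2\,Q(f)\circ F_\varepsilon. \tag{2.10}$$

Write $Q_j=Q(u_j)$. Then $Q_1$ does not depend on its first argument. Since $u_{j+1}\circ F_\varepsilon=u_j$,

$$Q_j(u_1,\ldots,u_p)=\rho^2Q_{j+1}(x,u_1,\ldots,u_{p-1})\quad\text{for all }x.$$

By induction, $Q_j$ does not depend on its first $j$ arguments. Thus $Q_p$ is constant, and hence so is every $Q_j$.

*Step 3: the coordinates are affine on leaves.* Put $F=F_{-m(0)}$, so that $F(0)=0$. By (B), the origin has a neighborhood $U$ in its leaf whose points are joined to $0$ by curves tangent to $E$ of length at most one.

All negative iterates of $F$ are defined along these curves. To see this, lift such a curve through $F^k$, starting at $0$. The lift is tangent to $E$ and has length at most $\rho^{-k}$. Since each $|\nabla_Eu_j|$ is constant, the lift has finite Euclidean length. It therefore has a limit at the end of any interval of existence, and it extends because $F^k$ is a local diffeomorphism.

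Let $f$ be a coordinate function, and let $n$ tend to $+\infty$ or $-\infty$, whichever gives $\rho^n\to\infty$. On $U$ define

$$f_n=\rho^{-n}f\circ F^n.$$

We have $f_n(0)=0$ and $|\nabla_Ef_n|=|\nabla_Ef|$, so the $f_n$ are uniformly bounded. If $c_0$ is the constant value of $\Delta f$, then $\Delta f_n=\rho^nc_0$. For a test function $\psi$ on $U$ with integral one, $\rho^nc_0=\int f_n\Delta\psi$ is bounded. Hence $c_0=0$. By (C), the derivatives of $f_n$ at $0$ of each order are bounded in $n$.

Applying this to the first derivatives of all coordinates shows that $\rho^{-n}J(0)^n$ is bounded on $D(0)$. Suppose that $D\ne E$. The bracket then induces a surjection of $\Lambda^2E_0$ onto the nonzero space $(E+[E,E])(0)/E_0$, and this surjection commutes with the action of $J(0)$. So $J(0)$ has an eigenvalue of modulus $\rho^2$ on $D(0)$, which contradicts the bound. Thus $D=E$, and the leaves are Riemannian manifolds.

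Let $\operatorname{Hess}$ denote their Riemannian Hessian. The numbers

$$|\operatorname{Hess}f_n|(0)=\rho^n|\operatorname{Hess}f|(0)$$

are bounded, so $\operatorname{Hess}f(0)=0$. Step 2 also applies to $Q(f)=|\operatorname{Hess}f|$, which satisfies (2.10). Hence $\operatorname{Hess}u_j=0$ everywhere, for every $j$.

*Step 4: a linear factor.* Put $c_{ij}=\langle\nabla_Eu_i,\nabla_Eu_j\rangle$. By Step 3, these functions are constant along leaves. They do not depend on $u_1$, and

$$c_{ij}=\rho^2\,c_{i+1,j+1}\circ F_\varepsilon\qquad(i,j<p). \tag{2.11}$$

Iterating (2.11) $p-1-j$ times shows that $c_{1,j+1}$ depends only on $u_2,\ldots,u_{j+1}$.

Let $G_j$ be the Gram matrix of $\nabla_Eu_1,\ldots,\nabla_Eu_j$. By Step 2 and (2.11), $G_1$ is a positive constant. Suppose that $j<p$ and that $G_j$ is constant and invertible. By (2.11), so is the Gram matrix of $\nabla_Eu_2,\ldots,\nabla_Eu_{j+1}$. The identity

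$$0=\nabla_Ec_{1,j+1}=\sum_{i=2}^{j+1}(\partial_ic_{1,j+1})\,\nabla_Eu_i$$

then shows that $c_{1,j+1}$ is constant. Thus $G_{j+1}$ is constant.

If this continues until $G_p$ is constant and invertible, then $E=\mathbb R^p$ with a constant metric. In that case $m=u_1\circ F_0$ has zero ordinary Hessian, so it is affine. This always happens when $p=1$.

Otherwise, let $G_{k+1}$ be the first singular Gram matrix, where $1\le k<p$. There are constants $\beta_l$ with $du_1=\sum_{l=1}^k\beta_l\,du_{1+l}$ on $E$. Define $\Pi:\mathbb R^p\to\mathbb R^{p-k}$ by

$$(\Pi u)_i=u_i-\sum_{l=1}^k\beta_lu_{i+l}.$$

Invariance of $E$ shifts the relation to every $i$, so $E\subset\ker\Pi$. Equality holds because $E$ has rank at least $k$.

The identity $J(u)E=E$ now says that $m(u)-\sum_l\beta_lu_l$ has zero derivative along $\ker\Pi$. Hence

$$m(u)=\sum_{l=1}^k\beta_lu_l+\tilde m(\Pi u)$$

for a smooth function $\tilde m$. Its companion Jacobian $\tilde J$ satisfies $\Pi J(u)=\tilde J(\Pi u)\Pi$.

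The roots of $\zeta^k-\sum_l\beta_l\zeta^{k-l}$ are the eigenvalues of $J(0)$ on $E$, and they have modulus $\rho\ne1$. The filter $y_t=x_t-\sum_l\beta_lx_{t-l}$ is therefore invertible on periodic sequences. So every periodic path of $\tilde m$ has the exponents $\mu_i$ with $k$ copies of $\log\rho$ removed. By induction $\tilde m$ is affine, and so is $m$. □

Define the *spread* at horizon $L$ as the supremum, over $i$ and over pairs of paths, of the difference between the two values of $\lambda_i(L)$. Two values equal to $-\infty$ have difference zero.

**Corollary 2** *Let $m\in C^\infty(\mathbb R^p)$ be nonaffine, and suppose that some periodic path has finite nonzero exponents. Then the spread is bounded below by a positive constant independent of $L$.*

PROOF. By Theorem 4, some other periodic path has different exponents. Hence the spread has a positive lower limit as $L\to\infty$. By Theorem 1, it is positive at each $L$. □

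## 3 Applications

Theorem 1 yields a test. Suppose that an estimator of $\nabla m$ has error $O_p(r_n)$ at each fixed state, where $r_n\to0$. Lu's local quadratic estimator has this property under the conditions of that paper, with a suitable bandwidth.

Fix $L$. Draw $K\ge2$ paths from an everywhere positive density, independently of each other and of the data, and compute the plug-in estimates of $S_2$. Reject linearity if their range exceeds $c_n$, where $c_n\to0$ and $c_n/r_n\to\infty$.

**Corollary 3** *Under these assumptions, the rejection probability tends to zero if $m$ is affine. If $m$ is $C^1$ and not affine, its lower limit is at least $1-\theta^{K-1}$, for some $\theta<1$ not depending on $K$. If $m$ is also real analytic, it tends to one already for $K=2$.*

PROOF. Given the paths, the estimated range differs from the true range by $O_p(r_n)$. The true range is zero for affine $m$.

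Otherwise, let $\theta$ be the largest atom of the law of $S_2$ on a random path, or zero if there is no atom. Theorem 1 and continuity give $\theta<1$, and the true range vanishes with probability at most $\theta^{K-1}$. A nonconstant analytic function has level sets of measure zero, so $\theta=0$ in the analytic case. □

The following examples show why the assumptions are needed.

**Example 1 (a threshold).** Let $m(u)=c|u_j|$ with $0<|c|<1$. Changing the signs of the $\delta_t$ turns (1.4) into the recursion for the linear model $cu_j$. The two models therefore have the same LLEs on almost every path, at every horizon. Thus Lipschitz continuity cannot replace differentiability in Theorem 1.

**Example 2 (bounded noise).** Given $L$, take $p=3L$ and

$$m(u)=c\left\{\sqrt{(u_L-R)^2+(u_{2L}-R)^2}-\sqrt2R\right\}+\beta u_{3L},$$

where $c,\beta>0$ and $\sqrt2c+\beta<1$. With bounded noise and $R$ large, the stationary series stays away from the vertex. We may smooth $m$ near the vertex without changing the process.

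The matrix $J^L$ splits into $L$ companion blocks of size three. Each block has one singular value equal to $1$, absolute determinant $\beta$, and sum of squared entries $2+c^2+\beta^2$. So all $L$-step LLEs are constant on the support of the process, although $m$ is nonlinear there when the noise has a density.

**Example 3 (a vector series).** On $\mathbb R^3$, add noise to the map $(x,y,w)\mapsto(\cos w,\sin w,\rho w)$, where $0<\rho<1$. The $L$-step Jacobian has singular values $\rho^{L-1}\sqrt{1+\rho^2}$, $0$ and $0$ on every path. Thus Theorem 1 depends on the delay structure of a scalar series.

**Example 4 (the largest exponent at long horizons).** Let

$$m(u_1,u_2)=0.9u_1+0.5\tanh(u_1-0.9u_2).$$

In the coordinates $(u_1,\ u_1-0.9u_2)$ the Jacobians are bounded and triangular. Their diagonal entries are $0.9$ and a number in $(0,0.5]$. Hence $\lambda_1(L)\to\log0.9$ uniformly over paths, and Theorem 4 has no analogue for the largest exponent alone. By Corollary 1 and Theorem 3, $\lambda_1(L)$ nevertheless varies at every finite horizon.

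## 4 Concluding remarks

For $C^1$ scalar autoregressions with additive noise of full support, variability of the local Lyapunov spectrum at any one horizon is equivalent to nonlinearity. The mean squared error growth $S_2$ is enough to detect it. Unlike the largest exponent, $S_2$ has no exceptional models in this class, and it is a polynomial in the estimated derivatives.

Two cases are not settled here. For $p\ge3$ and $L\ge2$, we have not classified the models with constant $\lambda_1(L)$ when the growth condition of Theorem 2 fails. We also do not know whether Theorem 4 remains true when some exponents equal $0$ or $-\infty$.
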